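# A Short Proof of Exact Policy Recovery in Offline RL with Heavy-Tailed Rewards and Corrupted Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Zhang, Xie, and Zhu (2024) showed that Pessimistic Value Iteration (PEVI) with trimmed-mean reward estimates attains exactly the optimal value when (i) rewards have only a bounded $(1+\gamma)$-th centered moment and (ii) an adversary rewrites an $\epsilon$-fraction of the rewards and transitions, provided the estimation error is below the action gap. We give a short proof of this theorem under the same hypotheses and with the same constants. One scalar inequality controls the number of large samples and the sum of the remaining samples at once. Together with a count of ranks, it gives the optimal error rate of the trimmed mean without Bernstein's inequality, population quantiles, or a bias calculation. One backward induction then gives policy recovery. The only concentration result we quote is Hoeffding's inequality.

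## 1 Introduction

In offline reinforcement learning (RL), a policy is learned from a fixed dataset. If part of the dataset is corrupted, the mean rewards cannot be estimated consistently. Exact recovery of an optimal policy may still be possible, because the learner only has to tell optimal actions from suboptimal ones.

The main theorem of Chen et al. (2024, Theorem 4) makes this precise even for rewards of infinite variance. Its main ingredient, their Theorem 3, is an error bound for the trimmed mean of Lugosi and Mendelson (2021). To prove that bound, they develop a Bernstein inequality for weak moments, locate the clipping thresholds between population quantiles, and estimate the bias of the clipped distribution.

This paper shows that all three steps can be dropped. Its contributions are:

1. We prove the trimmed-mean bound by counting the indices at which the estimator's summands differ from those of a fixed truncated sum. The constants are 90 and 256, in place of $128A_\gamma$ and $768A_\gamma$ with $A_\gamma\ge1$.
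2. We deduce exact recovery by an induction that uses concentration of the transitions only at the fixed vectors $V_h^*$. No independence between stages is needed, so an adversary who sees the whole dataset causes no extra work.

## 2 Related Work

**Trimmed means:** Lugosi and Mendelson (2021) analyze the estimator used here under finite variance. Optimal rates under contamination and infinite variance are also known for the classical trimmed mean (Oliveira, Orenstein, and Rico 2025; Oliveira and Resende 2023), for a winsorized mean without sample splitting (Kock and Preinerstorfer 2025), and for shrinkage estimators (Catão, Resende, and Orenstein 2025). The argument closest to ours counts large observations and then compares trimming with truncation at a fixed level. We take this strategy from Lugosi and Mendelson (2021) and Oliveira and Resende (2023); see Oliveira, Rico, and Thompson (2026, Lemma 24) for a recent version.

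**Concentration tools:** Lemma 1 uses Catoni's (2012) device of choosing a function whose exponential is bounded by a polynomial. Chen et al. (2021) extended that device to moments below two. Our variation is a non-monotone function that also counts outliers, and it appears only in the analysis. Lemma 2 is a one-dimensional case of the double-sample permutation argument of Vapnik and Chervonenkis (1971).

**Offline RL:** PEVI is due to Jin, Yang, and Wang (2021). Wang, Cui, and Du (2022) observe that a pessimistic $Q$-function that is accurate to within the gap along optimal trajectories identifies an optimal policy. Section 4 combines their observation with the standard practice of applying concentration at $V^*$, as in Azar, Osband, and Munos (2017).

## 3 Preliminary

We use the model of Chen et al. (2024).

**MDP and action gap:** The MDP has $S$ states, $A$ actions, horizon $H$, a fixed initial distribution, transition vectors $P_{h,s,a}$, and mean rewards $r_h(s,a)\in[0,1]$. The optimal value functions $V_h^*,Q_h^*$ take values in $[0,H]$, and $V^*_{H+1}=0$. Let $\Pi^*$ be the set of deterministic policies that maximize $Q_h^*(s,\cdot)$ at every $(s,h)$. Let $\mathrm{SubOpt}(\pi)$ be the optimal expected return minus that of $\pi$.

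Write $\mathcal S_h$ for the set of states that some policy in $\Pi^*$ visits at step $h$ with positive probability. Call $(s,a,h)$ *covered* if some policy in $\Pi^*$ visits $(s,a)$ at step $h$ with positive probability. The action gap $\Delta^{\mathcal A}_{\min}$ is the least positive value of $V_h^*(s)-Q_h^*(s,a)$ with $s\in\mathcal S_h$. Such a value is assumed to exist, so $A\ge2$ and $\Delta^{\mathcal A}_{\min}\le H$.

**Data and corruption:** For each step $h$, the clean dataset has $N$ independent records. Each consists of a pair $(s,a)\sim\mu_h$, a reward, and a next state drawn from the MDP. Let $N_h(s,a)$ be the number of records at $(s,a,h)$. After seeing all the clean data, an adversary may overwrite up to $\epsilon N_h(s,a)$ rewards and up to $\epsilon N_h(s,a)$ next states at every tuple. We write $\tilde P_{h,s,a}$ and $\hat P_{h,s,a}$ for the clean and the corrupted empirical distributions of the next state.

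**PEVI:** Given reward estimates $\hat r_h(s,a)$ and bonuses $b_h(s,a)\in[0,\infty]$, set $\underline V_{H+1}=0$. For $h=H,\dots,1$, compute
$$\underline Q_h(s,a)=\max\{0,\ \hat r_h(s,a)+\hat P_{h,s,a}^\top\underline V_{h+1}-b_h(s,a)\},\qquad \underline V_h(s)=\max_a\underline Q_h(s,a).$$
An infinite bonus gives $\underline Q_h(s,a)=0$. The output $\hat\pi_h(s)$ is any maximizing action.

**Hoeffding's inequality:** Let $\bar Y$ be the average of $n$ values in $[0,B]$, drawn either i.i.d. or uniformly without replacement from a finite population. For $t>0$, each of the events $\bar Y-\mathbb E\bar Y\ge t$ and $\bar Y-\mathbb E\bar Y\le-t$ has probability at most $e^{-2nt^2/B^2}$ (Hoeffding 1963, Theorems 1 and 4).

## 4 A Deterministic Condition for Exact Policy Recovery

We begin with a condition on the realized data under which PEVI is exactly optimal.

**Theorem 1** (Sufficient condition)**.** *Suppose that every clean transition has positive probability in the MDP, and that every tuple with a finite bonus satisfies*
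$$|\hat r_h(s,a)-r_h(s,a)|+\big|(\tilde P_{h,s,a}-P_{h,s,a})^\top V^*_{h+1}\big|+\epsilon H\le b_h(s,a).\tag{1}$$
*If the bonuses of covered tuples are at most $b$, where $2Hb<\Delta^{\mathcal A}_{\min}$, then $\mathrm{SubOpt}(\hat\pi)=0$.*

*Proof.* Put $D_h=V_h^*-\underline V_h$, so that $D_{H+1}=0$. We show by backward induction that
$$\underline Q_h\le Q_h^*\ \text{ everywhere},\qquad D_h\le2(H+1-h)b\ \text{ on }\mathcal S_h.\tag{2}$$
The induction hypothesis gives $D_{h+1}\ge0$ and $0\le\underline V_{h+1}\le H$. At a tuple with a finite bonus, suppressing its indices, we have
$$\hat r+\hat P^\top\underline V_{h+1}=Q_h^*-\tilde P^\top D_{h+1}+\Big[(\hat r-r)+(\tilde P-P)^\top V_{h+1}^*+(\hat P-\tilde P)^\top\underline V_{h+1}\Big].$$
The last term in the bracket has absolute value at most $\epsilon H$. By (1), the whole bracket has absolute value at most $b_h(s,a)$. Since $Q_h^*\ge0$, it follows that
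$$Q_h^*(s,a)-\tilde P^\top D_{h+1}-2b_h(s,a)\le\underline Q_h(s,a)\le Q_h^*(s,a).\tag{3}$$
The upper bound also holds when the bonus is infinite.

For $s\in\mathcal S_h$, choose $a$ so that $(s,a,h)$ is covered. Then $Q_h^*(s,a)=V_h^*(s)$, and $\tilde P_{h,s,a}$ is supported on $\mathcal S_{h+1}$ if $h<H$. The lower bound in (3) gives $D_h(s)\le2(H-h)b+2b$. This proves (2).

For $s\in\mathcal S_h$ we now have $Q_h^*(s,\hat\pi_h(s))\ge\underline V_h(s)>V_h^*(s)-\Delta^{\mathcal A}_{\min}$, so $\hat\pi_h(s)$ is an optimal action. Hence $\hat\pi$ agrees on all the sets $\mathcal S_h$ with some $\pi^*\in\Pi^*$. By definition $\pi^*$ almost surely stays in these sets, so the two policies have the same return. ∎

## 5 Main Results: Heavy-Tailed Rewards and Corrupted Data

We first state the guarantee for the reward estimator and deduce the recovery theorem from it. The guarantee is proved at the end of the section. Throughout, $\gamma\in(0,1]$, $p=1+\gamma$, and $q=\gamma/(1+\gamma)$, so that $1/p+q=1$.

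### 5.1 The estimator and its error bound

**Definition 1** (Trimmed mean)**.** Given $X_1,\dots,X_n$ and parameters $\epsilon,\ell$, put $k=4\epsilon n+12\ell$.

1. Take disjoint index sets $I_1,I_2$, each of size at least $0.49n$, chosen without regard to the values.
2. Among $(X_i)_{i\in I_1}$, let $\alpha$ be the $k_1$-th smallest value and $\beta$ the $k_2$-th largest, where $k_1,k_2$ are integers within 2 of $k$.
3. Return $\hat\theta=|I_2|^{-1}\sum_{i\in I_2}\phi(X_i)$, where $\phi$ clips its argument to the interval between $\alpha$ and $\beta$.

With equal halves and $\ell=\log(4/\delta)$, the trimming fraction is $8\epsilon+24\ell/n$, and this is the estimator of Lugosi and Mendelson (2021, Section 2). Chen et al. adopt that estimator and defer its pseudocode to an appendix, which we have not consulted. We therefore leave the rounding free and allow any $\ell\in[\log\frac4\delta,\log\frac8\delta]$ at *confidence level* $\delta$.

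**Theorem 2** (Trimmed-mean error)**.** *Let $\tilde X_1,\dots,\tilde X_n$ be i.i.d. with mean $\theta$ and $\mathbb E|\tilde X_1-\theta|^p\le\sigma^p$, where $\sigma>0$. Let $0\le\epsilon\le1/32$ and $1\le\ell\le n/64$. With probability at least $1-6e^{-2\ell}$, every sequence $X_1,\dots,X_n$ obtained by changing at most $\epsilon n$ entries satisfies*
$$|\hat\theta-\theta|\le90\,\sigma\epsilon^q+256\,\sigma(\ell/n)^q.$$

This contains Theorem 3 of Chen et al. Their hypothesis $n>96\log(4/\delta)$ gives $\ell\le\frac32\log(4/\delta)<n/64$, and we have $6e^{-2\ell}\le6\delta^2/16<\delta$. Their constants are $C_{1,\gamma}=128A_\gamma$ and $C_{2,\gamma}=768A_\gamma$, where
$$A_\gamma=\sup_{x>0}\frac{x^{1+1/\gamma}}{(1+x^{1/\gamma})\big((1+x)\log(1+x)-x\big)}.$$
Taking $x=1$ shows that $A_\gamma\ge1$. Their case $\sigma=0$ follows by letting $\sigma\downarrow0$.

### 5.2 The optimality condition

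Fix $\delta\in(0,1)$ and put $L_0=\log\frac{8SAH}\delta$ and $L=\log\frac{32SAH}\delta$. Following Chen et al., let $\hat r_h(s,a)$ be the trimmed mean of the observed rewards at confidence level $\delta/(4SAH)$. With $n=N_h(s,a)$, their total bonus is infinite for $n\le96L_0$, and otherwise equals
$$b_h(s,a)=C_{1,\gamma}\sigma\epsilon^q+C_{2,\gamma}\sigma(L/n)^q+\epsilon H+H\sqrt{L_0/(2n)}.$$

**Theorem 3** (Exact recovery; Theorem 4 of Chen et al. 2024)**.** *Suppose that every reward distribution satisfies $\mathbb E|R-r_h(s,a)|^p\le\sigma^p$ for some $\sigma>0$, and that $\mu_h(s,a)\ge P>0$ for all covered tuples. Let $\epsilon<1/32$ and $N>\frac{768}P(\log\frac{8SA}\delta)^2$. If*
$$2H\big(C_{1,\gamma}\sigma\epsilon^q+\epsilon H\big)+4H\left(\frac{\sqrt2\,C_{2,\gamma}\sigma}{(NP)^q}+\frac H{\sqrt{NP}}\right)L<\Delta^{\mathcal A}_{\min},\tag{4}$$
*then $\mathrm{SubOpt}(\hat\pi)=0$ with probability at least $1-\delta$.*

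The following lemma is used here for the visit counts, and it is the main tool for Theorem 2.

**Lemma 1** (Outliers and inliers together)**.** *Let $Z_1,\dots,Z_n$ be independent with mean zero and $\mathbb E|Z_i|^p\le v$, for some $p\in(1,2]$. For $t>0$, with probability at least $1-2e^{-t}$,*
$$\#\{i:|Z_i|>1\}+\Big|\sum_{i:\,|Z_i|\le1}Z_i\Big|\le3nv+t.$$

*Proof.* Let $\psi(z)=z$ for $|z|\le1$, and let $\psi(z)=+1$ on both tails. Then
$$e^{\psi(z)}\le1+z+3|z|^p.\tag{5}$$
Indeed, for $|z|\le1$ we have $e^z\le1+z+z^2$, and for $|z|>1$ the right side is at least $1+2|z|>e$. Hence $\mathbb Ee^{\psi(\pm Z_i)}\le1+3v\le e^{3v}$. By Markov's inequality, each of $\sum_i\psi(Z_i)$ and $\sum_i\psi(-Z_i)$ exceeds $3nv+t$ with probability at most $e^{-t}$. The larger of these two sums is the quantity to be bounded. ∎

*Proof of Theorem 3.* We check the conditions of Theorem 1. Clean transitions almost surely have positive probability. Since $A\ge2$, we have $4<L\le\frac32L_0$.

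*The bonuses are valid.* Condition on all the state-action pairs in the dataset, and fix a tuple with $n=N_h(s,a)>96L_0$. Its clean rewards are i.i.d., and so are its clean next states. Theorem 2 applies because $\ell\le L<n/64$. Hoeffding's inequality bounds the second term of (1) by $H\sqrt{L_0/(2n)}$, except with probability $2e^{-L_0}$. Thus (1) holds for every admissible corruption, except with probability $6e^{-2\ell}+2e^{-L_0}\le\delta/(2SAH)$.

*The covered bonuses are small.* First, $NP>256L$. For $H=1$ this follows from $NP>768L_0^2$. For $H\ge2$, (4) and $\Delta^{\mathcal A}_{\min}\le H$ give $NP>16H^2L^2>256L$.

At a covered tuple, write $\mu=\mu_h(s,a)$. Apply Lemma 1 to the $N$ centered visit indicators divided by 12, with exponent 2, $v=\mu/144$, and $t=L$. Except with probability $2e^{-L}\le\delta/(2SAH)$,
$$|N_h(s,a)-N\mu|\le N\mu/4+12L\le N\mu/2.$$
Then $N_h(s,a)\ge NP/2>96L_0$, so the bonus is at most
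$$b:=C_{1,\gamma}\sigma\epsilon^q+\epsilon H+C_{2,\gamma}\sigma\Big(\frac{2L}{NP}\Big)^q+H\sqrt{\frac L{NP}}.$$
Since $q\le1/2$ and $L>1$, (4) gives $2Hb<\Delta^{\mathcal A}_{\min}$. A union bound over the tuples completes the proof. ∎

### 5.3 Proof of Theorem 2

We need one more observation: a threshold that cuts few points from the first batch cuts few from the second. This holds for every distribution, with or without atoms.

**Lemma 2** (Ranks)**.** *Let $Z_1,\dots,Z_n$ be i.i.d., let $I_1,I_2$ be as in Definition 1, and let $K$ be a positive integer. With probability at least $1-e^{-K/7}$, for all real $x$,*
$$\#\{i\in I_1:Z_i<x\}<K\quad\Longrightarrow\quad\#\{i\in I_2:Z_i<x\}\le2K.$$

*Proof.* We may assume $|I_2|>2K$, in which case $|I_1\cup I_2|\ge3K$. Pool the batches and take the $3K$ smallest points, breaking ties at random. By exchangeability, their indices form a uniformly random subset of that size. By Hoeffding's inequality, at least $K$ of them belong to $I_1$, except with probability $e^{-6K(0.49-1/3)^2}\le e^{-K/7}$.

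On this event, if fewer than $K$ points of $I_1$ lie below $x$, then one of the $3K$ points is at least $x$. So every point below $x$ is among the $3K$ points, and at most $2K$ of these belong to $I_2$. ∎

*Proof of Theorem 2.* Put $m=\epsilon n$ and $K=\lfloor5m+15\ell\rfloor\ge14\ell$. The estimator commutes with translation and positive scaling, so we may assume
$$\theta=0,\qquad\sigma^p=\epsilon+\ell/n.\tag{6}$$
Apply Lemma 1 with $t=2\ell$ to each clean batch. A batch has at most $0.51n$ points, so the lemma gives
$$\#\{i\in I_j:|\tilde X_i|>1\}+\Big|\sum_{i\in I_j}\tilde X_i\mathbb I\{|\tilde X_i|\le1\}\Big|\le2m+4\ell\qquad(j=1,2).\tag{7}$$
Also apply Lemma 2 to $(\tilde X_i)$ and to $(-\tilde X_i)$. The total failure probability is at most $6e^{-2\ell}$, and all these events concern only the clean sample. Assume that they hold, and fix any corruption.

*The thresholds lie in $[-1,1]$.* By (7), at most $3m+4\ell$ observed points of $I_1$ lie outside $[-1,1]$. Each threshold has more observed points of $I_1$ than this on either side of it, counting those equal to it. Indeed, $m\le n/32$ and $1\le\ell\le n/64$ give
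$$k-2>3m+4\ell,\qquad|I_1|-k-1\ge0.49n-\tfrac{21}{64}n>\tfrac{10}{64}n\ge3m+4\ell.$$
Hence $\alpha,\beta\in[-1,1]$.

*Few points are clipped.* At most $k+1$ observed points of $I_1$ lie strictly below $\alpha$, so at most $k+1+m<K$ clean points of $I_1$ do. By Lemma 2, at most $2K$ clean points of $I_2$ lie strictly below $\alpha$. Likewise, at most $2K$ lie strictly above $\beta$.

*Compare the sums.* For $i\in I_2$, both $\phi(X_i)$ and $\tilde X_i\mathbb I\{|\tilde X_i|\le1\}$ lie in $[-1,1]$. They are equal whenever $X_i=\tilde X_i$ and $\alpha\le\tilde X_i\le\beta$, which leaves at most $m+4K$ indices. By (7),
$$|I_2|\,|\hat\theta|\le2m+4\ell+2(m+4K)\le44m+124\ell.$$
Dividing by $|I_2|\ge0.49n$ gives $|\hat\theta|\le90\epsilon+256\ell/n$. Finally, (6) gives $\epsilon=\epsilon^{1/p}\epsilon^q\le\sigma\epsilon^q$, and likewise $\ell/n\le\sigma(\ell/n)^q$. ∎

## 6 Comparison between Different Proofs

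**Reward estimation:** The proofs of Lugosi and Mendelson (2021) and Chen et al. (2024) place each threshold between two population quantiles. They must then bound those quantiles, the bias of clipping, the fluctuation of the clipped sum, and the effect of corruption. The bias step is delicate: Ramsay and Spicker (2025) report an error in its original form. For the classical trimmed mean, Oliveira, Orenstein, and Rico (2025) condition on order statistics, apply Bernstein's inequality, and estimate the parameters of the conditional law. The fixed-truncation approach of Oliveira and Resende (2023) treats the outlier count, the truncation bias, and the fluctuation separately.

In our proof, inequality (5) replaces these last three estimates. The mean and variance of a truncated variable are never computed. Corrupted and clipped points enter through the same count, and sample splitting costs only Lemma 2. The two papers on the classical trimmed mean obtain more in other directions, such as better dependence on $\epsilon$ when higher moments exist. Theorem 3 does not need those refinements.

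**Transition estimation:** Chen et al. use a confidence bound for $P_{h,s,a}^\top\underline V_{h+1}$ (their Proposition 4). The adversary can choose the corruptions at later steps after seeing the clean transitions at step $h$. The vector $\underline V_{h+1}$ may therefore depend on those transitions, and Hoeffding's inequality does not apply to it directly. We neither use nor assert that bound. In (3), the data-dependent vector $D_{h+1}$ is only averaged against a probability vector, so pointwise bounds on it suffice.

## 7 Conclusion

Exact policy recovery under heavy tails and corruption follows from the scalar inequality (5), a count of ranks, and one backward induction. The argument keeps the hypotheses of Chen et al. (2024), and it shows that their constants $C_{1,\gamma}$ and $C_{2,\gamma}$ may be replaced by 90 and 256 in both the bonus and the gap condition. We have not revisited their minimax lower bound, which the recovery theorem does not use, or their question of a necessary and sufficient condition for recovery.

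## References

Azar, M. G.; Osband, I.; and Munos, R. 2017. Minimax regret bounds for reinforcement learning. In *International Conference on Machine Learning*, 263–272.

Catão, A.; Resende, L.; and Orenstein, P. 2025. Improved concentration for mean estimators via shrinkage. *arXiv:2512.12750*.

Catoni, O. 2012. Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48(4): 1148–1185.

Chen, P.; Jin, X.; Li, X.; and Xu, L. 2021. A generalized Catoni's M-estimator under finite $\alpha$-th moment assumption with $\alpha\in(1,2)$. *Electronic Journal of Statistics*, 15(2).

Chen, Y.; Zhang, X.; Xie, Q.; and Zhu, X. 2024. Exact policy recovery in offline RL with both heavy-tailed rewards and data corruption. In *Proceedings of the AAAI Conference on Artificial Intelligence*.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301): 13–30.

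Jin, Y.; Yang, Z.; and Wang, Z. 2021. Is pessimism provably efficient for offline RL? In *International Conference on Machine Learning*, 5084–5096.

Kock, A. B.; and Preinerstorfer, D. 2025. Winsorized mean estimation with heavy tails and adversarial contamination. Preprint.

Lugosi, G.; and Mendelson, S. 2021. Robust multivariate mean estimation: The optimality of trimmed mean. *The Annals of Statistics*, 49(1): 393–410.

Oliveira, R. I.; Orenstein, P.; and Rico, Z. F. 2025. Finite-sample properties of the trimmed mean. *arXiv:2501.03694*.

Oliveira, R. I.; and Resende, L. 2023. Trimmed sample means for robust uniform mean estimation and regression. *arXiv:2302.06710*.

Oliveira, R. I.; Rico, Z. F.; and Thompson, P. 2026. Robust dimension-free estimation of simple random tensors: Optimal guarantees under heavy tails and adversarial contamination. *arXiv:2609.00675*.

Ramsay, K.; and Spicker, D. 2025. Improved subsample-and-aggregate via the private modified winsorized mean. *arXiv:2501.14095*.

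Vapnik, V. N.; and Chervonenkis, A. Ya. 1971. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2): 264–280.

Wang, X.; Cui, Q.; and Du, S. S. 2022. On gap-dependent bounds for offline reinforcement learning. *Advances in Neural Information Processing Systems*, 35: 14865–14877.
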